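# Competitive Independence Testing on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many more observations does it take to detect dependence when its form is unknown? We compare sequential independence tests with an oracle that knows the joint distribution of $d$ discrete variables up to the names of their symbols. Suppose that the oracle needs $n$ observations. For two variables with uniform marginals, we show that $\tilde\Theta(n^{5/4})$ observations are necessary and sufficient in the worst case over alphabet sizes. The exponent for polynomial-time tests is $4/3$, assuming the bipartite planted clique conjecture. For $d\ge3$ variables with uniform marginals, the exponent is $d/2$. For arbitrary unknown marginals on countable alphabets, we give a test with exponent $\max\{4,d/2\}$, which is optimal for every $d\ge8$. All our tests control the type I error under continuous monitoring, for every product distribution.

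## 1 Introduction

The sample size needed to detect dependence varies enormously among distributions on the same contingency table. Minimax theory describes only the hardest distribution at a given distance from independence. The competitive framework of Acharya et al. [1, 2] asks for more: a single test should perform, on every distribution, nearly as well as the best label-invariant test designed for that distribution.

Competitive guarantees are known for closeness and uniformity testing [2, 4]. In those problems, erasing the labels reduces the data to a histogram of counts. For independence testing it leaves a bipartite multigraph or a hypergraph, in which the oracle can search for any structure it expects. We are not aware of a published competitive bound for this problem.

**Problem Setup.** Fix $d\ge2$. The observations $Z_1,Z_2,\dots$ are i.i.d. from a distribution $P$ on $\mathbb N^d$. We test $H_0:P=P^\times$, where $P^\times$ is the product of the marginals of $P$. A level-$\alpha$ sequential test is a rejection time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under every product distribution.

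The *pattern* of a sample records, for each coordinate, which observations agree in that coordinate. A batch test is *symmetric* if it depends only on the pattern. Our benchmark is

$$n^\star(P)=\min\{n:\text{some symmetric test on $n$ observations has level $1/3$ under $H_0$ and power $2/3$ at }P\}.$$

Write $\mathrm{TV}_n(P,Q)$ for the total variation distance between the laws of the patterns of $n$ observations. Then

$$n\ge n^\star(P)\quad\Longrightarrow\quad \mathrm{TV}_n(P,Q)\ge1/3\ \text{ for every product distribution }Q.\tag{1}$$

A family of alternatives has *competitive exponent* $\gamma$ if some test stops, with constant probability, within $\tilde O(n^\star(P)^\gamma)$ observations on each member, and no test achieves a smaller power. By *uniform marginals* we mean that each marginal is uniform on $[k]$, where $k$ is known but arbitrary. In that case $U$ denotes the uniform distribution on $[k]^d$. The constants $c,C$ depend only on $d$.

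**Our Contributions.** We determine the following exponents, with no restriction on the size of the table.

| Marginals | Variables | Exponent |
|---|---|---|
| uniform | $d=2$ | $5/4$ |
| uniform | $d=2$, polynomial time | $4/3$ (conditional lower bound) |
| uniform | $d\ge3$ | $d/2$ |
| arbitrary | $d\ge8$ | $d/2$ |

For arbitrary marginals and $d\le7$, our bounds do not match: they place the exponent between $\max\{5/4,d/2\}$ and $4$.

Two phenomena explain the results for $d=2$.

**(i) Counting Collisions Is Not Enough.** Move the mass of two cells of $U$ to the other two corners of their $2\times2$ block. The oracle notices this after $O(k^2\log k)$ observations. The mean of the usual collision statistic moves by less than its null standard deviation until the sample size is of order $k^3$.

**(ii) Hidden Sign Patterns Make Adaptation Costly.** Now perturb many such blocks with random signs, inside an unknown subtable of side $k^{2/3}$. The oracle knows the signs and can search over their placements, so $O(k^{4/3}\log k)$ observations suffice. A test that does not know the signs needs $\Omega(k^{5/3})$. Our upper bound shows that, up to logarithms, no distribution with uniform marginals is worse.

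**Related Work.** The benchmark comes from [1, 2], where closeness testing is shown to require between roughly $n^{7/6}$ and $n^{3/2}$ observations. Blanc, Canonne and Waingarten [4] obtain a polylogarithmic overhead for uniformity testing. Their oracle knows only the multiset of probabilities. Ours also knows how the cells are arranged in rows and columns, and this makes the overhead polynomial. Minimax rates for independence testing are given in [3, 9]. Han and Niles-Weed [11] bound divergences of permutation mixtures through permanents. One of our lemmas also uses a permanent, but must handle two interacting permutations.

Several of our ingredients are known. The centered collision statistic appears in [3, 8], and the flattening of heavy classes in [9]. Betting on the contrast between observed and coordinate-swapped data is due to Podkopaev et al. [15], following [16]. Our lower bounds combine Paninski's sign perturbations [14] with the submatrix calculation of Butucea and Ingster [6]. The computational reduction uses the technique of [5, 10, 12].

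## 2 Competitive Sequential Independence Test

Call a randomized batch test $\phi$ a *witness for* $P$ if $\mathbb E_P\phi\ge0.9$ and $\mathbb E_{P^\times}\phi\le0.1$. For each guess $n=2^r$, we will build a test $\phi_r$ on $N_r$ observations that is a witness whenever $n\ge n^\star(P)$. The following procedure combines these tests.

> **Algorithm 1 (Betting on witnesses).** For each $r\ge1$, run the following game on the data stream, starting from wealth $\mathcal K^{(r)}=1$.
> 1. Read $d$ new batches $B_1,\dots,B_d$, each of size $N_r$.
> 2. Form $\tilde B_b$ by taking coordinate $i$ from batch $b+i$ modulo $d$, for each $i$.
> 3. Compute $f=\frac1d\sum_b\big(\phi_r(B_b)-\phi_r(\tilde B_b)\big)$ with fresh randomization. Multiply $\mathcal K^{(r)}$ by $1+f/2$ and repeat.
>
> Reject as soon as $\mathcal K^{(r)}\ge r(r+1)/\alpha$ for some $r$.

**Theorem 1.** *Algorithm 1 has level $\alpha$. If $\phi_r$ is a witness for $P$, then $\tau\le CN_r\log\frac{r+1}{\alpha\beta}$ with probability at least $1-\beta$.*

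All proofs are in the Appendix. Our witnesses use a single statistic. Given counts $Y_z$ from $\mathrm{Poi}(N)$ observations, a reference distribution $Q$ and a set of cells $B$, let

$$W_B=\sum_{z\in B}\big[(Y_z-NQ_z)^2-Y_z\big].$$

Below, $C_0$ is a large constant and $\eta$ is a small one, both depending only on $d$. A *slice* of a table is the set of cells with a given value of one coordinate.

> **Algorithm 2 (Witness for uniform marginals).** Input: a guess $n$ and an overhead $\rho\ge1$.
> 1. Set $\Lambda=C_0\log^3(2k)$ and $N=\lceil\Lambda n\rho/\eta\rceil$. Take $\mathrm{Poi}(N)$ observations from a batch of $2N$, and output $0$ if the batch runs out.
> 2. For each $I\subseteq[d]$ with $|I|\ge2$, form the marginal table on $[k]^I$. Use the uniform reference distribution and put $\nu=N/k^{|I|}$.
> 3. Output $1$ if $W_B>\theta_B:=\Lambda\big(\nu\sqrt{w|B|}+w\big)$ for a whole table or a slice $B$, where $w=1$.
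> 4. *Optional scan for $d=2$.* Apply the same rule to every rectangle $B=S\times S'$, with $w=\max\{|S|,|S'|\}$.

Without the scan, the procedure runs in polynomial time. Write $n^\star=n^\star(P)$ and $\ell=\log(2+\log n^\star)+\log\frac1{\alpha\beta}$. Define

$$\rho_{\rm opt}(n)=\max\{1,\min\{n/k,k^{1/3}\}\}\le n^{1/4},\qquad \rho_{\rm poly}(n)=\max\{1,\min\{n/k,k^{1/2}\}\}\le n^{1/3}.$$

**Theorem 2.** *Let $d=2$ and let $P$ have uniform marginals. Run Algorithm 1 with the witnesses of Algorithm 2.*

1. *With the scan and $\rho=\rho_{\rm opt}$, we have $\tau\le Cn^\star\rho_{\rm opt}(n^\star)\log^3(2n^\star)\,\ell$ with probability at least $1-\beta$.*
2. *Without the scan and with $\rho=\rho_{\rm poly}$, the same bound holds with $\rho_{\rm poly}$ in place of $\rho_{\rm opt}$.*

**Remark 1.** When $n^\star\le k$, adaptation costs only logarithmic factors. Uniformity of the marginals is used only to bound the stopping time. The level guarantee holds for all product distributions.

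## 3 More Variables and Arbitrary Marginals

For three or more variables, the optimal exponent is attained without a scan.

**Theorem 3.** *Let $d\ge3$ and let $P$ have uniform marginals. With $\rho=n^{d/2-1}$, Algorithms 1 and 2 give $\tau\le C(n^\star)^{d/2}\log^3(2n^\star)\,\ell$ with probability at least $1-\beta$.*

With unequal marginals, the oracle can partly recognize symbols by their frequencies. We therefore group symbols of nearly equal probability and make each group exactly flat by rejection sampling. Below, $C_1$ is a constant that is large in terms of $d,C_0,\eta$.

> **Algorithm 3 (Witness for arbitrary marginals).** Input: a guess $n=2^r$. Set $L=\log(2n)$, $\Lambda=C_0L^3$ and $N=\lceil C_1n^{\max\{4,d/2\}}L^{3+d/2}\rceil$. Use a batch of $6N$ observations, and output $0$ if it runs out.
> 1. In each coordinate, keep the symbols whose frequency in the first $N$ observations is at least $\eta/n^2$. Merge the others into one symbol $\star$.
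> 2. From the next $N$ observations, compute add-one estimates $\hat p_i$ of the reduced marginals.
> 3. Round $\hat p_i$ down to powers of $1-\eta/\sqrt n$, obtaining $\tilde q_i$. The *classes* are $\{\star\}$ and the level sets of $\tilde q_i$ among the kept symbols. Let $G$ be the largest number of classes in a coordinate. Put $Q_i\propto\tilde q_i$ and $Q=\prod_iQ_i$.
> 4. Retain each further observation $z$ with probability $\prod_i\tilde q_i(z_i)/\hat p_i(z_i)$. Use $\mathrm{Poi}(N)$ retained observations.
> 5. For each $J\in\{1,2,4,\dots,n\}$, refine the classes by isolating every symbol with $Q_i>1/J$, and put $M=G+J$. For each $I\subseteq[d]$, form a table as follows.
>    - For $i\in I$, record the symbol, and keep only cells with $Q_i(z_i)\le1/J$.
>    - For $i\notin I$, record the refined class $A$ and an independent uniform index in $[\lceil MQ_i(A)\rceil]$.
> 6. Compute $W$ on each table, with the reference induced by $Q$. Output $1$ if some table has $W>\theta:=(\eta NJ/n)^2q$, where $q=J^{-|I|}M^{|I|-d}$.

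**Theorem 4.** *For every $d\ge2$ and every $P$ on $\mathbb N^d$, Algorithms 1 and 3 give, with probability at least $1-\beta$,*

$$\tau\le C(n^\star)^{\max\{4,d/2\}}\log^{3+d/2}(2n^\star)\,\ell.$$

## 4 Lower Bounds

The hard alternatives have uniform marginals, so the following bounds also apply to the family of all distributions. They hold even for tests that know $n$ and are valid only under $U$.

**Theorem 5.** *Consider any test of level $1/3$.*

1. *Let $d=2$, let $k\ge C$ be even, and let $n\ge Ck\log k$. Some $P$ with uniform marginals on $[k]$ satisfies $n^\star(P)\le n$ and $\mathbb P_P\big(\tau\le cn\rho_{\rm opt}(n)/\log^2k\big)\le1/2$. In particular, $k\asymp n^{3/4}$ forces $\tilde\Omega(n^{5/4})$ observations.*
2. *Let $d\ge3$ and $n\ge C$. For some $k\asymp n/\log n$, some $P$ with uniform marginals on $[k]$ satisfies $n^\star(P)\le n$ and $\mathbb P_P\big(\tau\le c(n/\log n)^{d/2}\big)\le1/2$.*

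**Assumption 1 (Bipartite planted clique).** Fix any $\delta\in(0,1/2)$ and let $s=\lfloor m^{1/2-\delta}\rfloor$. No randomized polynomial-time algorithm distinguishes, with advantage bounded away from zero, a uniform binary $m\times m$ matrix from one with a uniformly placed $s\times s$ all-ones submatrix.

**Theorem 6.** *Let $d=2$ and $\gamma>0$. Under Assumption 1, no level-$1/3$ test has both of the following properties:*

- *It processes $t$ observations in time $\mathrm{poly}(k,t)$.*
- *For all $k$ and all $P$ with uniform marginals, it stops within $O(n^\star(P)^{4/3-\gamma})$ observations with probability at least $2/3$.*

## 5 Conclusion

Not knowing the form of the dependence has a polynomial cost, even when the marginals are known and uniform. We determined its exponent for uniform marginals and any number of variables, and for arbitrary marginals and at least eight variables. The exact exponent for arbitrary marginals with $2\le d\le7$ remains open.

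---

# Appendix

## A Proofs

In the proofs, constants $C$ that multiply a power of $\eta$ do not depend on $\eta$. Matrix norms are Frobenius norms. The *energy* of a set of entries is the sum of their squares.

### A.1 Auxiliary Results

**Ville's inequality.** A nonnegative martingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.

**Bernstein's inequality.** Let $X_i\le b$ be independent, where $b>0$, and suppose $\sum\mathbb EX_i^2\le V$. Then $\sum(X_i-\mathbb EX_i)\le\sqrt{2Vt}+bt$ with probability at least $1-e^{-t}$.

**Permanent inequality [7].** A $k\times k$ matrix $A$ with rows $A_x$ satisfies $|\mathrm{perm}\,A|\le k!\,k^{-k/2}\prod_x\|A_x\|_2$.

### A.2 Proofs for Section 2

#### A.2.1 Supporting Lemmas

**Lemma 1.** *Let $\mu=N^2\sum_B(P_z-Q_z)^2$ and $v=N(\sum_BQ_z^2)^{1/2}$. Suppose $\theta\ge\Lambda(v+1)$ with $\Lambda\ge1$.*

- *If $\mu\ge2\theta$, then $\mathbb P(W_B\le\theta)\le C/\sqrt\Lambda$.*
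- *If $\mu\le\theta/2$, then $\mathbb P(W_B>\theta)\le C/\sqrt\Lambda$.*

*Proof.* For $Y\sim\mathrm{Poi}(a)$,

$$(Y-b)^2-Y=[(Y-a)^2-Y]+2(a-b)(Y-a)+(a-b)^2.$$

The first two terms are centered and uncorrelated, with variances $2a^2$ and $4a(a-b)^2$. Summing over cells gives $\mathbb EW_B=\mu$ and $\mathrm{Var}\,W_B\le4(v\mu+\mu^{3/2}+v^2+\mu)$. Chebyshev's inequality proves both claims. ∎

The next lemma bounds the oracle's power on sparse tables. There, rare dense configurations can make the second moment of the likelihood ratio very large, so we work with the $\ell_1$ norm.

Suppose each coordinate has a finite alphabet that is partitioned into classes. Let $\Gamma$ be the group of relabelings that preserve every class. It acts on all observations simultaneously, and a bar denotes averaging over $\Gamma$. For a signed measure $D$ and $I\subseteq[d]$, define

$$\|D\|_I=\sum_{A}\Big(\sum_{z_I}D(\{z_I\}\times A)^2\Big)^{1/2}.$$

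Here $A$ ranges over products of classes in the coordinates outside $I$. For $i\in I$, the symbol $z_i$ ranges over those whose class has at least two elements.

**Lemma 2.** *Let $Q$ be a $\Gamma$-invariant distribution and let $D=P-Q$. Then*

$$\big\|\overline{P^{\otimes n}}-Q^{\otimes n}\big\|_1\le\sum_{j=1}^n\min\{a_j,b_j\}^j,$$

*where*

$$a_j=\frac{en}j\sum_{I\subseteq[d]}(Cj)^{|I|/2}\|D\|_I,\qquad b_j=\sqrt{\frac{en\,\chi^2(P\|Q)}j}.$$

*For each $j$, the norms in $a_j$ may be computed with any refinement of the classes.*

*Proof.* Expand $(Q+D)^{\otimes n}$, and let $R_j$ be the sum of the terms with $j$ factors $D$. The densities of these terms are orthogonal in $L^2(Q^{\otimes n})$. Hence

$$\|\bar R_j\|_1\le\|R_j\|_1\le\Big[\tbinom nj\chi^2(P\|Q)^j\Big]^{1/2}\le b_j^j.$$

Since $Q$ is invariant, we also have $\|\bar R_j\|_1\le\binom nj\|\overline{D^{\otimes j}}\|_1$. Averaging over a subgroup can only increase the last norm, which justifies refinement. It remains to show that

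$$\|\overline{D^{\otimes j}}\|_1\le\Big(\sum_I(Cj)^{|I|/2}\|D\|_I\Big)^j.\tag{2}$$

*Step 1: decomposition.* For a *type* $\kappa=(I,A)$, let $F_\kappa(z_I)$ be the function $D(\{z_I\}\times A)$ after centering within classes in each coordinate of $I$. Splitting every coordinate into its class average and its centered part gives

$$D=\sum_\kappa F_\kappa\otimes\mathrm{Unif}(A).$$

Centering is an orthogonal projection that vanishes on one-element classes. Therefore $\sum_A\|F_{(I,A)}\|_2\le\|D\|_I$.

Fix types $\kappa_1,\dots,\kappa_j$, and put $T_i=\{t:i\in I_t\}$. The uniform factors are invariant probability measures. So the averaged tensor product for these types has $\ell_1$ norm $\sum_O|\Sigma(O)|$, where

$$\Sigma(O)=\sum_{z\in O}\prod_tF_{\kappa_t}(z_t)$$

and $O$ ranges over the $\Gamma$-orbits of arrays $(z_{t,i})_{i\in I_t}$. An orbit is specified by a partition of each $T_i$, together with a class for each block.

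*Step 2: removing singleton blocks.* Suppose $\{t\}$ is a block in coordinate $i$. With all other entries fixed, $F_{\kappa_t}$ sums to zero as $z_{t,i}$ runs over its class. Consequently $\Sigma(O)=-\sum_{O'}\Sigma(O')$, where $O'$ ranges over the orbits obtained by moving $t$ into another block of that class.

Apply this identity repeatedly, one coordinate at a time, always moving the smallest singleton. We end with orbits that have no singleton blocks.

A block that has received an element is never moved. Thus each final block consists of one original block together with some moved elements. It follows that the final orbit and the sets of moved elements determine both the original orbit and the sequence of moves. Each final orbit therefore occurs at most $2^{\sum_t|I_t|}$ times, and

$$\sum_O|\Sigma(O)|\le2^{\sum_t|I_t|}\sum_{z\text{ without singleton blocks}}\ \prod_t|F_{\kappa_t}(z_t)|.\tag{3}$$

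*Step 3: a moment bound.* Let $g_{i,x}$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb Eg=0$ and $\mathbb Eg^h\ge1$ for every integer $h\ge2$. Set

$$X_\kappa=\sum_{z_I}|F_\kappa(z_I)|\prod_{i\in I}g_{i,z_i}.$$

In the expansion of $\mathbb E\prod_tX_{\kappa_t}$, arrays with a singleton block have weight zero, and all other arrays have weight at least one. Summing (3) over types and applying Minkowski's inequality yields

$$\|\overline{D^{\otimes j}}\|_1\le\mathbb E\Big(\sum_\kappa2^{|I|}X_\kappa\Big)^j\le\Big(\sum_\kappa2^{|I|}\|X_\kappa\|_{L^j}\Big)^j.$$

Since the $g_{i,x}$ are bounded and centered, $\|\sum_xu_xg_{i,x}\|_{L^p}\le C\sqrt p\,\|u\|_2$. Take $p=\max\{j,2\}$ and apply this once per coordinate, using Minkowski's inequality in $L^{p/2}$ between applications. We get $\|X_\kappa\|_{L^j}\le(Cj)^{|I|/2}\|F_\kappa\|_2$, which proves (2). ∎

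On dense tables we use the second moment. For $P$ on $[k]^d$, put $\Delta=\sqrt{nk^d}\,(P-U)$. Let $g$ be uniform on a group of relabelings, and let the bar denote averaging over that group. Then

$$1+\chi^2\big(\overline{P^{\otimes n}}\,\big\|\,U^{\otimes n}\big)=\mathbb E\big(1+\langle\Delta,\Delta^g\rangle/n\big)^n\le\mathbb E\,e^{\langle\Delta,\Delta^g\rangle}.\tag{4}$$

**Lemma 3.** *Let $V$ be a $k\times k$ matrix with zero row sums and entries in $[-1/2,1/2]$. For a uniform permutation $\pi$,*

$$\mathbb E\exp\Big(\sum_xV_{x,\pi(x)}\Big)\le\exp(2\|V\|^2/k).$$

*Proof.* By the permanent inequality, the expectation is at most $\prod_x(k^{-1}\sum_ue^{2V_{xu}})^{1/2}$. Now use $e^t\le1+t+t^2$ for $|t|\le1$, together with the zero row sums. ∎

**Lemma 4.** *Let $d=2$ and let $P$ have uniform marginals. Let $e_{\max}$ be the largest energy of a row or column of $\Delta$. Suppose that*

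1. *every rectangle $S\times S'$ has energy at most $\eta\max\{|S|,|S'|\}$, and*
2. *$e_{\max}\|\Delta\|^2\le\eta k$.*

*If $\eta$ is small enough, then $\mathrm{TV}_n(P,U)\le C\sqrt\eta$.*

*Proof.* By condition 1, every nonempty rectangle has a row or column whose energy inside that rectangle is at most $\eta$. Starting from the whole table, delete such lines one at a time. Assign the deleted entries to $A_1$ if the line is a row and to $A_2$ if it is a column. Then $\Delta=A_1+A_2$, and each row of $A_1$ and each column of $A_2$ has energy at most $\eta$.

Let $H$ be the $k\times k$ centering matrix and put $M_i=2HA_iH$. Uniform marginals give $\Delta=H\Delta H=(M_1+M_2)/2$.

Let $g,g'$ be independent uniform pairs of row and column permutations. The kernel

$$\Psi(M,M')=\mathbb E\,e^{\langle M,M'^g\rangle}=\mathbb E\,e^{\langle M^{g'},M'^g\rangle}$$

is positive semidefinite. Hölder's inequality, followed by Cauchy–Schwarz for $\Psi$, gives

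$$\Psi(\Delta,\Delta)\le\prod_{i,i'}\Psi(M_i,M_{i'})^{1/4}\le\sqrt{\Psi(M_1,M_1)\Psi(M_2,M_2)}.$$

By (4) and symmetry between rows and columns, it suffices to prove $\Psi(M,M)\le1+C\eta$ for $M=M_1$.

The matrix $M$ has zero row and column sums, and its rows have energy at most $16\eta$. Order its columns $m_y$ so that their energies satisfy $e_1\ge\dots\ge e_k$. Then $e_1\le16e_{\max}$ and $\|M\|^2\le4\|\Delta\|^2\le4\eta k$.

Fix the column permutation $\pi'$, and let $V=\sum_ym_ym_{\pi'(y)}^\top$. The rows of $V$ sum to zero, and $|V_{xu}|\le16\eta$ by Cauchy–Schwarz. Lemma 3 gives

$$\Psi(M,M)\le\mathbb E\,e^{2f^2/k},\qquad f=f(\pi')=\|V\|.$$

The Gram matrix $R=M^\top M$ has trace $\|M\|^2$, and its off-diagonal entries sum to $-\|M\|^2$. Therefore

$$\mathbb Ef^2=\sum_{y,y'}R_{yy'}\,\mathbb ER_{\pi'(y)\pi'(y')}=\frac{\|M\|^4}{k-1}\le32\eta^2k.$$

Reveal $\pi'(1),\pi'(2),\dots$ in order, as in [13]. Exchanging the values $u,u'$ at positions $y<y'$ changes $V$ by $\pm(m_y-m_{y'})(m_u-m_{u'})^\top$, which has norm at most $4\sqrt{e_ye_1}$. This bounds the conditional range of the $y$-th increment of the Doob martingale of $f$. By Hoeffding's lemma, $f-\mathbb Ef$ is sub-Gaussian with variance proxy $\sigma^2=4e_1\|M\|^2\le256\eta k$. Hence

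$$\mathbb E\,e^{2f^2/k}\le e^{4(\mathbb Ef)^2/k}\,\mathbb E\,e^{4(f-\mathbb Ef)^2/k}\le e^{128\eta^2}(1-8\sigma^2/k)^{-1/2}\le1+C\eta.\qquad∎$$

**Lemma 5.** *Algorithm 2 outputs $1$ with probability at most $0.1$ under $U$. If it outputs $1$ with probability less than $0.9$ under $P$, then every tested set $B\subseteq[k]^I$ satisfies*

$$N^2\sum_{z\in B}(P_I-U_I)_z^2\le2\Lambda\big(\nu\sqrt{w|B|}+w\big),\tag{5}$$

*where $P_I$ and $U_I$ are the marginals on $I$.*

*Proof.* The batch runs out with probability at most $1/N$. So the second claim follows from Lemma 1.

For the first claim, put $L=\log(2k)$. Poisson tail bounds show that, with probability at least $0.99$, every cell has $(Y_z-\nu)^2\le b:=C(\nu+1)L^2$. Truncate the summands of $W_B$ from above at $b$. The truncated summands have nonpositive means and second moments at most $2\nu^2$.

Apply Bernstein's inequality with $t=CwL$. Since $w\le|B|$, the truncated sum exceeds $\theta_B$ with probability at most $e^{-CwL}$ once $C_0$ is large. There are at most $Ck^{2w}$ tested sets with a given $w$, so a union bound completes the proof. ∎

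#### A.2.2 Main Results

**Proof of Theorem 1.** Each $\tilde B_b$ is an i.i.d. sample from $P^\times$. The payoffs of game $r$ are therefore i.i.d. in $[-1,1]$, with mean $\mathbb E_P\phi_r-\mathbb E_{P^\times}\phi_r$.

Under $H_0$ this mean is zero. Ville's inequality bounds the probability of rejection by $\sum_r\alpha/(r(r+1))=\alpha$.

For a witness, $\mathbb E\log(1+f/2)\ge\mathbb Ef/2-1/4\ge0.15$. By Hoeffding's inequality, the log-wealth after $t$ rounds is at least $0.1t$ with probability at least $1-e^{-ct}$. Take $t=\lceil C\log\frac{r+1}{\alpha\beta}\rceil$. ∎

**Proof of Theorem 2.** Let $n$ be the power of two in $[n^\star,2n^\star)$. Under both $P$ and $U$, no symbol repeats in any coordinate with probability at least $1-dn^2/(2k)$. By (1), $k\le Cn^2$, so $\Lambda\le C\log^3(2n^\star)$.

By Theorem 1, it suffices to show that Algorithm 2 with guess $n$ is a witness. If it is not, then (5) holds. We show that this implies $\mathrm{TV}_n(P,U)<1/3$, contradicting (1).

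*Case 1: $\rho=\max\{1,n/k\}$.* Applying (5) to the whole table gives

$$n^2\|P-U\|^2\le2\Lambda\Big(\frac{n^2}{kN}+\frac{n^2}{N^2}\Big)\le4\eta.$$

Use Lemma 2 with one class in each coordinate. The terms with $|I|\le1$ vanish, so $a_j\le C\sqrt\eta$ for every $j$. Hence $\mathrm{TV}_n(P,U)\le C\sqrt\eta$.

In the remaining cases, note that $\nu\ge n\rho/k^2$ and rewrite (5) as

$$\sum_{z\in B}\Delta_z^2\le\frac{2\eta}\rho\Big(\sqrt{w|B|}+\frac w\nu\Big).$$

*Case 2: $\rho=k^{1/3}$ and $n\ge k^{4/3}$, with the scan.* Here $1/\nu\le k^{1/3}$. Thus $\|\Delta\|^2\le4\eta k^{2/3}$ and $e_{\max}\le4\eta k^{1/6}$. A rectangle with longer side $s\le k^{2/3}$ has energy at most $4\eta s$. For larger $s$, the same bound follows from the bound on $\|\Delta\|^2$. Lemma 4 applies with $4\eta$ in place of $\eta$.

*Case 3: $\rho=k^{1/2}$ and $n\ge k^{3/2}$, without the scan.* Here $\nu\ge1$, so $\|\Delta\|^2\le4\eta\sqrt k$ and $e_{\max}\le4\eta$. Both conditions of Lemma 4 again hold with $4\eta$. ∎

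### A.3 Proofs for Section 3

**Proof of Theorem 3.** As in the preceding proof, it suffices to derive $\mathrm{TV}_n(P,U)<1/3$ from (5). Put $D=P-U$ and use one class per coordinate. Then $\|D\|_I=0$ for $|I|\le1$. For $|I|=h\ge2$, inequality (5) and $N\ge\Lambda n^{d/2}/\eta$ give

$$\|D\|_I^2\le2\eta\big(k^{-h/2}n^{-d/2}+n^{-d}\big).\tag{6}$$

In particular, $\chi^2(P\|U)\le2\eta(x+x^2)$, where $x=(k/n)^{d/2}$.

*Case 1: $d\ge4$ or $k\ge\sqrt n$.* Fix $j\le n$ and put $y=j/n$. If $y\ge x$, then $b_j\le C\sqrt\eta$. Otherwise $k>ny^{2/d}$, and (6) gives

$$\big(nj^{h/2-1}\|D\|_I\big)^2\le2\eta\big(n^{2-d/2}j^{h-2}k^{-h/2}+1\big).$$

For $h=2$, the first term in parentheses equals $n^{2-d/2}/k\le1$. For $h\ge3$, it is at most $n^{(h-d)/2}y^{h-2-h/d}\le1$. Thus $a_j\le C\sqrt\eta$, and Lemma 2 gives $\mathrm{TV}_n(P,U)\le C\sqrt\eta$.

*Case 2: $d=3$ and $k<\sqrt n$.* View $\Delta$ as a $k\times k^2$ matrix whose rows are indexed by the first coordinate. Write $\Delta=\Delta_0+M$, where each row of $\Delta_0$ is the average row of $\Delta$. By (6),

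$$\|\Delta_0\|^2=nk^2\|D\|_{\{2,3\}}^2\le4\eta,\qquad\|M\|^2\le n\chi^2(P\|U)\le4\eta\sqrt k.$$

By (5) for slices, each row of $\Delta$ has energy at most $2\Lambda(nk/N+nk^3/N^2)\le4\eta$. So each row of $M$ has energy at most $16\eta$.

For a row permutation $\pi$, we have $\langle\Delta,\Delta^\pi\rangle=\|\Delta_0\|^2+\langle M,M^\pi\rangle$. Lemma 3 with $V=MM^\top$ bounds (4) by $\exp(4\eta+32\eta^2)$. Again $\mathrm{TV}_n(P,U)\le C\sqrt\eta$. ∎

**Proof of Theorem 4.** By Theorem 1, it suffices to show that Algorithm 3 is a witness when $n\ge n^\star(P)$. The retention probability is at least $1/2$, so the batch runs out with probability at most $0.01$. Condition on Steps 1–3, and let $P'$ be the law of a retained observation.

*The thresholds.* Since $\hat p_i\ge1/(2N)$, we have $G\le C\sqrt n\log(N)/\eta$. Each cell of the table indexed by $(J,I)$ has reference mass at most $q$. Hence $v\le N\sqrt q$ in Lemma 1. Moreover,

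$$(n/J)^2q^{-1/2}\le(n/J)^2(G+J)^{d/2}\le C\big(n^2G^{d/2}+n^{d/2}\big).$$

We have $2+d/4\le\max\{4,d/2\}$, and $G$ depends on $C_1$ only logarithmically. A large $C_1$ therefore ensures $N\sqrt q\,(\eta J/n)^2\ge2\Lambda$. This implies $\theta\ge\Lambda(v+1)$, so Lemma 1 applies to every table.

*Under $P^\times$.* Let $p_i$ be the reduced marginals, which have at most $n^2/\eta+1$ symbols. For $Y\sim\mathrm{Bin}(N,p)$, we have $\mathbb E(Y+1)^{-1}\le1/((N+1)p)$. It follows that $\mathbb E\chi^2(p_i\|\hat p_i)\le n^2/(\eta N)$.

The law $P'$ is now a product, and $dP'_i/dQ_i$ is proportional to $u_i=p_i/\hat p_i$. Since $\hat p_i/2\le Q_i\le2\hat p_i$,

$$\chi^2(P'_i\|Q_i)=\frac{\mathrm{Var}_{Q_i}u_i}{(\mathbb E_{Q_i}u_i)^2}\le8\chi^2(p_i\|\hat p_i).$$

By Markov's inequality and $N\ge cC_1n^4$, we have $\chi^2(P'\|Q)\le\eta^2/(2n^2)$ with probability at least $0.99$. On this event, data processing gives $\mu\le N^2q\,\chi^2(P'\|Q)\le\theta/2$ for every table. There are at most $CL$ tables. Lemma 1 and a union bound show that the algorithm outputs $1$ with probability at most $0.1$.

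*Under $P$.* By a Chernoff bound, with probability at least $0.99$ every symbol of marginal probability at least $2\eta/n^2$ is kept. We claim that on this event some table has $\mu\ge2\theta$. Lemma 1 then completes the proof.

Suppose the claim fails, and put $D=P'-Q$. For $j\le n$, take the power of two $J\in[j,2j)$ and use the corresponding refined classes. Symbols in classes with at least two elements have $Q_i\le1/J$, so they appear in the tables.

Splitting a class evenly among its indices does not change the outer sum in $\|D\|_I$. Each coordinate has at most $2M$ class–index pairs. Cauchy–Schwarz therefore gives

$$\|D\|_I\le(2M)^{(d-|I|)/2}\,\frac{\sqrt{2\theta}}N\le\frac{C\eta J^{1-|I|/2}}n.$$

Thus $a_j\le C\eta$ for all $j$. By Lemma 2, $\overline{P'^{\otimes n}}$ is within $C\eta$ of $Q^{\otimes n}$ in total variation.

The density of $P'$ with respect to the reduced version of $P$ lies in $1\pm C\eta/\sqrt n$. Their $\chi^2$ divergence is thus at most $C\eta^2/n$, and their $n$-fold products are within $C\eta$ in total variation.

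Finally, replace each occurrence of $\star$ by an independent uniform draw from a very large set of new symbols. This turns $Q$ into a product distribution $Q^+$. Since $\Gamma$ fixes $\star$, averaging over $\Gamma$ does not affect the law of the resulting pattern. Under the original $P$, a merged symbol repeats among $n$ observations with probability at most $d\eta$. So merging and then replacing changes the law of its pattern by at most $C\eta$.

Combining these bounds gives $\mathrm{TV}_n(P,Q^+)\le C\eta<1/3$, contradicting (1). ∎

### A.4 Proofs for Section 4

Let $k=2m$ and identify $[k]$ with $[m]\times\{\pm1\}$. A point $z\in[k]^d$ then has a *block* $\bar z\in[m]^d$ and a *parity* $\xi(z)$, the product of its $d$ signs.

Choose sets $S_i\subseteq[m]$ of size $s$. Let $\sigma$ take values $\pm1$ on $\prod_iS_i$ and vanish elsewhere. For $0<\varepsilon\le1$, define

$$P_\sigma(z)=k^{-d}(1+\varepsilon h(z)),\qquad h(z)=\sigma(\bar z)\xi(z).$$

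These distributions have uniform marginals. By *the prior* we mean independent uniform sets $S_i$ and independent uniform signs.

**Lemma 6.** *For every such $\sigma$, we have $n^\star(P_\sigma)\le C\varepsilon^{-2}(m/s)^ds\log k$.*

*Proof.* Put $p=(s/m)^d$. The variable $h(Z)$ has second moment $p$ under both $U$ and $P_\sigma$. Its means are $0$ and $\varepsilon p$, respectively.

Define a symmetric test $\psi$ on $n'$ observations as follows. Relabel the sample injectively into $[k]^d$, and output $0$ if this is impossible. Output $1$ if some relabeling $h^g$ of $h$ satisfies $\sum_th^g(Z_t)\ge n'\varepsilon p/2$.

There are at most $k^{2sd}$ distinct functions $h^g$. By Bernstein's inequality, $n'=\lceil Cs\log k/(\varepsilon^2p)\rceil$ makes $\psi$ a witness for $P_\sigma$.

Now take $d+1$ batches. Form a swapped batch by taking coordinate $i$ from batch $i+1$. Reject if $\psi$ equals $1$ on the first batch and $0$ on the swapped batch. This test is symmetric and has power at least $0.81$. Under any product distribution the two values of $\psi$ are i.i.d., so its level is at most $1/4$. ∎

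**Proof of Theorem 5.** Let $\bar P_N$ be the mixture of $P_\sigma^{\otimes N}$ under the prior, and put $\vartheta=N\varepsilon^2/m^d$. For two independent draws $\sigma,\sigma'$ from the prior,

$$1+\chi^2(\bar P_N\|U^{\otimes N})\le\mathbb E\,e^{\vartheta\langle\sigma,\sigma'\rangle}\le\mathbb E\exp\Big(\frac{\vartheta^2}2\prod_i|S_i\cap S'_i|\Big).\tag{7}$$

If the right side is at most $10/9$, then the total variation distance is at most $1/6$. In that case some $\sigma$ satisfies $\mathbb P_{P_\sigma}(\tau\le N)\le1/2$.

*Part 1.* Choose

$$s=\big\lceil\max\{k^{2/3},\,C'k^2\log k/n\}\big\rceil,\qquad\varepsilon^2=\frac{C'k^2\log k}{ns},$$

where $C'$ is large enough that Lemma 6 gives $n^\star(P_\sigma)\le n$. The assumptions ensure $s\le m$ and $\varepsilon\le1$.

A hypergeometric variable has moment generating function at most that of the corresponding binomial. Hence $\mathbb E\,e^{t|S_i\cap S_i'|}\le e^{2ts^2/m}$ for $t\in[0,1]$.

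Suppose $\vartheta\le cm/s^2$. Since $s^3\ge k^2$, we have $\vartheta^2s\le1$. Applying the preceding bound once for each coordinate shows that (7) is at most $\exp(2\vartheta^2s^4/m^2)\le10/9$. This covers all $N$ up to

$$\frac{cm^3}{s^2\varepsilon^2}\ge\frac{c'nk}{s\log k}\ge\frac{c''n\rho_{\rm opt}(n)}{\log^2k}.$$

*Part 2.* Take $s=m$ and $\varepsilon=1$. Lemma 6 gives $n^\star(P_\sigma)\le Ck\log k$, which is at most $n$ for a suitable even $k\asymp n/\log n$. The right side of (7) equals $\exp(N^2/(2m^d))$. This is at most $10/9$ for $N\le cm^{d/2}$. ∎

**Proof of Theorem 6.** We may assume $\gamma<1/3$. Suppose such a test exists. Put

$$\delta=\gamma/2,\qquad s=\lfloor m^{1/2-\delta}\rfloor,\qquad r=\lceil3/\delta\rceil,\qquad\varepsilon=1/(2r).$$

By Lemma 6, $n^\star(P_\sigma)=O(m^{3/2+\delta}\log m)$. Note that $(3/2+\delta)(4/3-\gamma)<2-\delta$. So, for large $m$, the test rejects every $P_\sigma$ within $N=\lfloor m^{2-\delta}\rfloor$ observations with probability at least $2/3$.

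Given a binary $m\times m$ matrix, we generate a sample in three steps.

1. Draw $N$ independent uniform blocks from $[m]^2$. Output $0$ if some block is drawn more than $r$ times. This has probability at most $m^2(N/m^2)^{r+1}=o(1)$.
2. For a block drawn $b\le r$ times, define the following density relative to the uniform law on $\{\pm1\}^b$:
$$\lambda(\xi)=\tfrac12\prod_t(1+\varepsilon\xi_t)+\tfrac12\prod_t(1-\varepsilon\xi_t).$$
Since $0\le\lambda\le e^{1/2}<2$, the function $2-\lambda$ is also a density. Draw the block's parities from $\lambda$ if its matrix entry is $1$, and from $2-\lambda$ otherwise.
3. Draw each observation uniformly given its block and parity.

A fair matrix entry produces uniform parities. An entry fixed at $1$ produces the parities of a block perturbed with a uniform sign. Up to an error of $o(1)$, the sample therefore has law $U^{\otimes N}$ for a uniform matrix and law $\bar P_N$ for a planted one.

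Running the test on this sample distinguishes the two cases in polynomial time with advantage $1/3-o(1)$. This contradicts Assumption 1. ∎
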